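# Constrained model reference adaptive control at a price independent of the size of the uncertainty: sharp orders for matched single-input plants

Claude

*Autonomous unpublished manuscript*

**Summary.** Offline feasibility conditions for constrained model reference adaptive control (MRAC) typically ask for an actuator that grows with the assumed bound on the unknown parameters. We show that the price of not knowing the parameters can be bounded in terms of the plant order alone. The plant is a controllable single-input linear time-invariant system of order $n$. It has matched uncertainty, an exactly measured state and an input disturbance bounded by $M_w$. Suppose that the plant, if known and undisturbed, could stay within a state bound $m_x$ and an input bound $m_u$, and could eventually follow the target within them. Then an adaptive controller tracks the target within the bounds $C^nm_x$ and $C^n(m_u+M_w)$, where $C$ is an absolute constant. For every $\eta\in(0,1]$, another does so within $(1+\eta)m_x$ and $(1+\eta)m_u+(2^n/\eta)^{Cn^2}M_w$. Parameter bounds must be known, but they may be arbitrarily loose. We also prove that, in the worst case, every deterministic controller needs an input factor exponential in $n$, and a power of $1/\eta$ of order $n^2$.

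## 1 Introduction

An actuator is usually chosen before the plant is accurately known, and it must keep that plant in its safe range from the first instant. A designer therefore needs to know how much authority to add on account of the unknown parameters.

MRAC with a saturating input was analysed in [2], and with a modified reference in [3]. State and input limits are treated together in [4,5]. Adaptive tube controllers such as [6] assume that a robust optimization problem is initially feasible. For a known plant, necessary and sufficient conditions for the feasibility of a particular governor are given in [7].

Our starting point is the work of Chattopadhyay, Sukumar and Natarajan [1], who asked for verifiable conditions describing the feasible constraints. Their offline condition is $M_u\ge M_KM_x-m_lf_M$. Here $M_x,M_u$ are the constraints, $M_K,m_l$ are prior bounds on the unknown gains, and $f_M$ bounds the reference. In their example this condition asks for $M_u\ge17.6$, although $M_u=3$ works in simulation. Some growth with $M_K$ is unavoidable, because a larger parameter set may contain plants that no input can save. The question is whether the size of the set also matters for the plants that can be saved.

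Without disturbances, a brief experiment identifies the plant. With a disturbance, two plants may remain indistinguishable until an unstable mode is beyond recovery. Compactness arguments for this situation give constants that depend on the parameter set. In discrete time, there are guarantees under large uncertainty [8], an exact scalar minimax value [9], and regret lower bounds exponential in the dimension [10]. The conflict between safety and information is studied abstractly in [11]. We know of no earlier bound on the required state and input limits that is uniform over all matched plants of a given order.

This article answers two questions for single-input plants with matched uncertainty and measured state.

1. *Is there a feasibility condition in which the size of the uncertainty does not appear?* Yes. Theorem 1 converts limits that suffice for the known, undisturbed plant into limits that suffice for the unknown, disturbed plant. The conversion does not involve the plant matrices, the reference model or the parameter bounds. The disturbance need not be small.

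2. *How large is the price?* The worst-case factor on the actuator is $2^{\Theta(n)}$. If the known-plant limits may be exceeded only by a fraction $\eta$, the additional actuator reserve per unit of disturbance is $\eta^{-\Theta(n^2)}$ as $\eta\to0$, for $n\ge4$. The lower bounds (Theorem 2) hold for every deterministic controller.

The controller selects models consistent with the data, as in [8], and uses separate probing phases, as in [12]. Its main ingredients are a probe (Lemma 5) and a transition between planned motions (Lemma 4) whose costs are uniform over all plants and time scales. The elementary estimates behind them are versions of ideas of Turán [13], Hörmander [14], and Boyd and Doyle [15]. We prove the forms that we use.

Section 2 states the problem, and Section 3 develops the estimates for a known plant. Section 4 constructs the controller and proves the lower bounds. Section 5 gives two examples, and Section 6 concludes.

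*Notations:* $\|\cdot\|_2$ is the Euclidean norm. The essential supremum of $|g|$ on $I$ is $\|g\|_I$, and $\|g\|_\infty=\|g\|_{[0,\infty)}$. We write $\partial=\mathrm d/\mathrm dt$ and $\hat g$ for the Laplace transform. The function sat is the projection onto $[-1,1]$, and $\mathcal P_n$ is the space of real polynomials of degree at most $n$. Inequalities between measurable signals hold almost everywhere. The letter $C$ denotes an **absolute** constant that may increase from one occurrence to the next.

## 2 Problem Statement

The plant and the target system are
$$\dot X=AX+B\lambda(u+w),\qquad X(0)=X_0,\tag{2.1}$$
$$\dot X_m=A_mX_m+B_mf,\qquad X_m(0)=X_{m_0}.\tag{2.2}$$
The state $X\in\mathbb R^n$ is measured and $u$ is scalar. The disturbance $w$ is any measurable function with $|w|\le M_w$, where $M_w$ is known. The reference $f$ is bounded and continuous. Both $A$ and $\lambda$ are unknown, and so is the sign of $\lambda$.

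**Assumption 1.** *The pair $(A,B\lambda)$ is controllable. Moreover, $A_m-A=B\lambda K^\top$ and $B_m=B\lambda l$ for some $\theta=(K,l)$ in*
$$\Theta=\{\|K\|_2\le M_K,\ m_l\le|l|\le M_l\},$$
*where $M_K,m_l,M_l$ are known positive numbers.*

**Assumption 2.** *$A_m$ is Hurwitz. We let $P$ solve $A_m^\top P+PA_m=-I_n$.*

**State constraint:** $\|X(t)\|_2<M_x$ for all $t\ge0$.

**Input constraint:** $|u(t)|\le M_u$ for all $t\ge0$.

A *controller* is a deterministic causal rule that computes $u\in[-M_u,M_u]$ from $X$, $f$ and the known data. It must give a unique closed-loop solution for every $\theta\in\Theta$ and every disturbance.

**Definition 1.** Let $m_x,m_u>0$ and $t_m\ge0$ be given. The plant is *feasible* if

(a) with $w=0$, some input with $|u|\le m_u$ keeps $\|X\|_2\le m_x$ for all $t\ge0$, and

(b) $\|X_m\|_2\le m_x$ and $|K^\top X_m+lf|\le m_u$ for all $t\ge t_m$.

**Problem 1.** *Given $m_x,m_u,t_m$, find limits $M_x,M_u$ and one controller that satisfies both constraints and achieves $X-X_m\to0$, for every feasible plant in $\Theta$ and every disturbance.*

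**Remark 1.** Condition (a) is a convex feasibility problem for one known plant. With $(M_x,M_u)$ in place of $(m_x,m_u)$, it is necessary for any controller to succeed on that plant. Condition (b) says that the target can eventually be followed exactly, and it is automatic when $X_m=0$ and $f=0$. The set $\Theta$ may contain infeasible plants, and the controller is not told which feasible plant it faces.

## 3 Motions of a known plant under constraints

Let $d_m(s)=\det(sI-A_m)$ and $v(s)=\operatorname{adj}(sI-A_m)B_m$. By the controllable canonical form, the solutions of $\dot X=A_mX+B_m\rho$ are exactly
$$X=v(\partial)y,\qquad\rho=d_m(\partial)y.$$
Here $y$ is scalar, and $X$ is a known invertible linear function of $(y,\dots,y^{(n-1)})$. By Assumption 1, the plant becomes
$$u+w=K^\top X+l\rho=d_\theta(\partial)y,\qquad d_\theta=K^\top v+l\,d_m.\tag{3.1}$$

Let $\mathcal W=W^{n,\infty}[0,\infty)$. We say that $y\in\mathcal W$ *starts at* $v(\partial)y(0)$. Functions starting at $0$ are extended by zero to negative times. Define
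$$|y|_\theta(t)=\max\{|d_\theta(\partial)y(t)|,\ \|v(\partial)y(t)\|_2\},\qquad N_\theta(y)=\big\|\,|y|_\theta\big\|_\infty.$$
Equivalently, $|y|_\theta$ is the maximum of $|q(\partial)y|$ over $q\in\mathcal Q_\theta=\{d_\theta\}\cup\{c^\top v:\|c\|_2=1\}$.

Let $\mathcal Y_\theta$ consist of the $y\in\mathcal W$ that start at $X_0$ or at $0$ and have $N_\theta(y)\le1$. Throughout this section, $\theta$ satisfies Definition 1(a) with $m_x=m_u=1$. We fix $y_\theta\in\mathcal Y_\theta$ starting at $X_0$.

**Lemma 1.** *Let $a$ be a real Hurwitz polynomial of degree $m\ge1$, and let $T>0$. Every solution of $a(\partial)g=0$ satisfies $|g(t)|\le3^{mt/T}\|g\|_{[0,T]}$ for $t\ge0$. There is a linear operator $\mathcal E$, of norm at most $9^m$ in both $L^\infty$ and $L^1$, that maps $g|_{[0,T]}$ to $g|_{[T,2T]}$ for every such solution.*

*Proof.* Let $\tau=T/m$ and $\zeta_j=e^{z_j\tau}$, where the $z_j$ are the roots of $a$. The polynomial $\prod_j(x-\zeta_j)$, evaluated at the shift by $\tau$, annihilates $g$. By Newton's interpolation formula, the remainder of $x^M$ modulo this polynomial is $\sum_{i<m}\beta_i\prod_{j\le i}(x-\zeta_j)$. The divided differences obey $|\beta_i|\le\binom Mi$, because $|\zeta_j|\le1$. Hence
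$$g(t+M\tau)=\sum_{i<m}c_{M,i}\,g(t+i\tau),\qquad\sum_i|c_{M,i}|\le\sum_i\binom Mi2^i\le3^M.$$
Taking $t\in[0,\tau]$ gives the first claim. The identities with $m\le M<2m$ define $\mathcal E$. ∎

Let $\chi$ be the indicator of $(-\infty,1]$ convolved $n$ times with the uniform density on $[0,1/n]$. It decreases from $1$ to $0$ on $[1,2]$, and $|\chi^{(j)}|\le(2n)^j$ for $j\le n$. Write $\chi_T(t)=\chi(t/T)$.

**Lemma 2.** *If $q\in\mathcal P_n$ and $h\in\mathcal W$ starts at $0$, then*
$$\|q(\partial)(\chi_Th)-\chi_Tq(\partial)h\|_\infty\le\frac{C^n}T\int_0^\infty e^{-2nt/T}|q(\partial)h|\,\mathrm dt.\tag{3.2}$$
*In particular, if $|h|_\theta(t)\le e^{nt/T}$ for all $t$, then $N_\theta(\chi_Th)\le C^n$.*

*Proof.* Rescale time so that $T=1$. We may assume that $q$ is not constant. Let $z_j$ be its roots and put $\delta_j=|\sigma-\operatorname{Re}z_j|$. The mean of $\ln(1+2n/\delta_j)$ over $\sigma\in[2n,3n]$ is at most $\int_{-1/2}^{1/2}\ln(1+2/|x|)\,\mathrm dx<3$. So we can fix $\sigma\in[2n,3n]$ with $\prod_j(1+2n/\delta_j)\le e^{3n}$.

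For a set $J$ of indices, let $q_J=q/\prod_{j\in J}(s-z_j)$. By Leibniz' formula, the function on the left of (3.2) is
$$\sum_{J\ne\emptyset}\chi^{(|J|)}q_J(\partial)h,$$
which vanishes outside $[1,2]$.

The function $e^{-\sigma t}h$ and its first $n$ derivatives are integrable on $\mathbb R$. Fourier transformation therefore expresses $e^{-\sigma t}q_J(\partial)h$ as the convolution of $e^{-\sigma t}q(\partial)h$ with the inverse transforms of $1/(i\omega+\sigma-z_j)$, $j\in J$. Each of these is a one-sided exponential with supremum norm $1$ and $L^1$ norm $1/\delta_j$. Use the supremum norm for one kernel and the $L^1$ norm for the others. The sum is then at most
$$2n^2e^{6n}\prod_j(1+2n/\delta_j)\int_0^\infty e^{-\sigma t}|q(\partial)h|\,\mathrm dt.$$
This proves (3.2). The last claim follows by taking $q\in\mathcal Q_\theta$. ∎

Since $v$ never vanishes, there is a real Hurwitz polynomial $\Pi$ of degree $n$ with
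$$|\Pi(i\omega)|^2=|d_\theta(i\omega)|^2+\|v(i\omega)\|_2^2.$$
For the rest of this section, $z_j$ denotes its roots and $\alpha_j=-\operatorname{Re}z_j$. Put
$$b_j(s)=\frac{s+\bar z_j}{s-z_j}=1-\frac{2\alpha_j}{s-z_j}.$$

Suppose that $p\in\mathcal P_n$ and that $G=p/\Pi$ has modulus at most $1$ on the imaginary axis. Subtract $G(-\bar z_1)$ and divide by $b_1$. This removes one pole and at most doubles the maximum modulus. Repeating the step gives
$$G=\sum_{j=0}^nc_j\,b_1\cdots b_j,\qquad|c_j|\le2^j.\tag{3.3}$$
The impulse response of $b_j$ has total variation $3$ as a measure. That of $G$ therefore has total variation at most $7^n$. This argument works for any Hurwitz denominator of degree $n$.

For $p\in\mathcal P_n$, define
$$\nu_\theta(p,T)=\sup_{y\in\mathcal Y_\theta}\|p(\partial)y\|_{[0,T]}.$$
This is the largest effect that a model error $p$ can have on an admissible motion up to time $T$. Let $\mu(p,T)$ be the total variation on $[0,T]$ of the impulse response of $p/\Pi$. It equals the supremum of $\|p(\partial)h\|_{[0,T]}$ over all $h$ starting at $0$ with $|\Pi(\partial)h|\le1$. Finally, let $y^\circ$ start at $X_0$ and solve $\Pi(\partial)y^\circ=0$.

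**Lemma 3.**

1. *$\|\Pi(\partial)y\|_\infty\le C^nN_\theta(y)$ for all $y\in\mathcal W$. If $h$ starts at $0$, then also $N_\theta(h)\le C^n\|\Pi(\partial)h\|_\infty$.*
2. *For $t\ge T$ we have $\nu_\theta(p,t)\le(2t/T)^{Cn}\nu_\theta(p,T)$, and the same holds for $\mu$.*

*(Proof of statement 1:)* The second inequality follows by applying (3.3) to $q/\Pi$ for $q\in\mathcal Q_\theta$. For the first, we have
$$\Pi(-\partial)\Pi(\partial)y=\sum_qq(-\partial)q(\partial)y$$
as distributions on $(0,\infty)$, where $q$ runs over $d_\theta$ and the entries of $v$. The equation $\Pi(-\partial)g=0$ has no nonzero bounded solution there. Hence $\Pi(\partial)y$ is the sum of the outputs of the anticausal filters $q(-s)/\Pi(-s)$ driven by $q(\partial)y$. Its modulus is at most $(n+1)7^nN_\theta(y)$. ∎

*(Proof of statement 2:)* By statement 1, each $y\in\mathcal Y_\theta$ has the form
$$y=cy^\circ+h,\qquad c\in\{0,1\},\qquad\|p(\partial)h\|_{[0,T]}\le C^n\mu(p,T)\ \text{ for all }p,T.\tag{3.4}$$
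Statement 1 also gives $\mu\le C^n\nu_\theta$. Applying (3.4) to $y_\theta$ then gives $\|p(\partial)y^\circ\|_{[0,T]}\le C^n\nu_\theta(p,T)$. Thus $\nu_\theta(p,T)$ is within a factor $C^n$ of
$$\|p(\partial)y^\circ\|_{[0,T]}+\mu(p,T).$$
By Lemma 1, doubling $T$ multiplies each term by at most $1+9^n$. Iterating proves the claim. ∎

The next lemma lets us pass from one admissible motion to another with almost no loss.

**Lemma 4.** *Let $Q\ge1$, $T>0$ and $S=2Q^{2n+1}T$. Suppose that $h\in\mathcal W$ starts at $0$ and that $|h|_\theta(t)\le3e^{nt/S}$ for all $t$. Then there are $\tilde h\in\mathcal W$ and $\psi:[0,\infty)\to[0,1]$, both zero after time $S$, such that $\tilde h=h$ on $[0,T]$ and*
$$\|q(\partial)\tilde h-\psi\,q(\partial)h\|_\infty\le C^n/Q\qquad\forall\,q\in\mathcal Q_\theta.$$

*Proof.* Lemmas 2 and 3, applied to $\chi_Sh$, give $|\Pi(\partial)h|\le C^n$ on $[0,S]$. Let $r$ equal $\Pi(\partial)h$ on this interval and zero afterwards. Among the $n+1$ times $Q^{2i}T$, $0\le i\le n$, there is one, say $T'$, for which no $\alpha_jT'$ lies in $(1/Q,Q)$. Let $h_1$ start at $0$ and solve $\Pi(\partial)h_1=\chi_{T'}r$. Then $h_1=h$ on $[0,T']$.

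On $L^\infty[0,\infty)$, consider the commutator of the filter $b_j$ with multiplication by $\chi_{T'}$. Its kernel has modulus
$$2\alpha_je^{-\alpha_j(t-t')}|\chi_{T'}(t')-\chi_{T'}(t)|,\qquad0\le t'\le t.$$
The Lipschitz bound on $\chi$ shows that its norm is at most $4n/(\alpha_jT')$. The kernel vanishes for $t'\ge2T'$, so the norm is also at most $4\alpha_jT'$. By the choice of $T'$, it is at most $4n/Q$.

Expand $q/\Pi$ by (3.3) and commute one factor at a time. This gives
$$\|q(\partial)h_1-\chi_{T'}q(\partial)h\|_\infty\le C^n/Q.$$
In particular, $|q(\partial)h_1|$ is at most $C^n$ up to time $2T'$ and at most $C^n/Q$ afterwards. The right side of (3.2), for $h_1$ and the time $QT'$, is therefore at most $C^n/Q$. Take $\tilde h=\chi_{QT'}h_1$ and $\psi=\chi_{QT'}\chi_{T'}$. ∎

A single safe experiment bounds the effect of a model error on all admissible motions.

**Lemma 5.** *Let $Q\ge1$ and $S>0$. There is $\pi\in\mathcal W$, vanishing outside $[2S,4S]$, with $N_\theta(\pi)\le C^n/Q$ and*
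$$\|p(\partial)y\|_{[S,t]}\le\Lambda\,(2t/S)^{Cn}\,\|p(\partial)(y_\theta+\pi)\|_{[S,3S]}\tag{3.5}$$
*for all $p\in\mathcal P_n$, $y\in\mathcal Y_\theta$ and $t>S$. Here $\Lambda=1$ if $Q=1$, and $\Lambda=(2Q)^{Cn^2}$ otherwise.*

*Proof.* Let $\pi^\circ$ start at $0$ and solve $\Pi(\partial)\pi^\circ=\sum_je^{z_jt}$. We first show that
$$\mu(p,S)\le C^nH,\qquad\text{where }H=\|p(\partial)\pi^\circ\|_{[0,S]}.\tag{3.6}$$
The function $p(\partial)\pi^\circ$ has Laplace transform $p\Pi'/\Pi^2$, and $\Pi(\partial)^2$ annihilates it for $t>0$. Put $\sigma=5n/S$. Lemma 1 gives
$$|p\Pi'/\Pi^2|\le2H/\operatorname{Re}s\qquad\text{for }\operatorname{Re}s\ge\sigma.$$

Let $L_j=2(\sigma+\alpha_j)$, so that $z_j^*=z_j+L_j$ is the reflection of $z_j$ in the line $\operatorname{Re}s=\sigma$. On the disc $\Omega_j=\{|s-z_j^*|\le|s-z_j|/2\}$ we have $|1-L_j/(s-z_j)|\le1/2$. Consequently,
$$\operatorname{Re}\frac1{s-z_j}\ge\frac1{2L_j},\qquad\operatorname{Re}s\ge\sigma+\frac{L_j}6.$$
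Every term of $\Pi'/\Pi=\sum_i(s-z_i)^{-1}$ has positive real part on this disc. Hence $|p/\Pi|\le24H$ on $\Omega_j$.

Obtain $\Pi^*$ from $\Pi$ by replacing each root $z_j$ with $z_j^*$. The function $p/\Pi^*$ is analytic outside $\bigcup_j\Omega_j$, including at infinity. On the boundary of this union, its modulus is at most $24\cdot2^nH$. By the maximum principle, the same bound holds on $\operatorname{Re}s=\sigma$, where $|\Pi^*|=|\Pi|$. Applying (3.3) to $(p/\Pi)(s+\sigma)$ gives $\mu(p,S)\le24e^{5n}14^nH$. This is (3.6).

It remains to choose the amplitude so that $y_\theta$ cannot cancel the probe. Set $\pi(t)=a\,(\chi_S\pi^\circ)(t-2S)$ with $a\ge0$. Lemmas 2 and 3 give $N_\theta(\pi)\le C^na$. Give $\mathcal P_n$ the norm $\|p\|=\mu(p,3S)$, and write $y_\theta=y^\circ+h$. Let $\mathcal E$ be the operator of Lemma 1 for $\Pi$, acting from $[S,2S]$ to $[2S,3S]$. Define maps from $\mathcal P_n$ into $L^\infty[2S,3S]$ by
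$$F_0p=p(\partial)h-\mathcal E\big(p(\partial)h\big),\qquad F_1p=p(\partial)\pi^\circ(\cdot-2S).$$
By (3.4), $\|F_0\|\le C^n$. By (3.6) and Lemma 3, $\|p\|\le C^n\|F_1p\|$.

Put $g=p(\partial)(y_\theta+\pi)$. Since $\mathcal E$ reproduces $p(\partial)y^\circ$,
$$\|(F_0+aF_1)p\|=\|g-\mathcal Eg\|_{[2S,3S]}\le C^n\|g\|_{[S,3S]}.$$
If $Q=1$, take $a=C^n$ large enough that $\|p\|\le\|(F_0+aF_1)p\|$.

If $Q>1$, choose an Auerbach basis of $\mathcal P_n$, that is, a basis of unit vectors whose coordinate functionals have norm one. Transfer these functionals to the range of $F_1$ and extend them by the Hahn–Banach theorem. This gives a left inverse $F^-$ of $F_1$ with norm at most $C^n$.

Now choose $a\in[0,1/Q]$ so that all $n+1$ eigenvalues $\lambda_j$ of $W=F^-F_0+aI$ have modulus at least $1/((2n+2)Q)$. This is possible because the excluded values form an open set of length at most $1/Q$. The Cayley–Hamilton theorem gives
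$$W^{-1}=\sum_j\lambda_j^{-1}\prod_{i<j}(I-W/\lambda_i),$$
so $\|W^{-1}\|\le(C^nQ)^{n+1}$.

In both cases, $\mu(p,3S)\le C^n\Lambda\|g\|_{[S,3S]}$. By (3.4), a bound of the same form holds for $\|p(\partial)y^\circ\|_{[S,2S]}$. Extend these two bounds to time $t$ by repeated doubling, using Lemmas 1 and 3. Then (3.4) gives (3.5). ∎

## 4 MRAC under state and input constraints

We plan a modified target $X^s=v(\partial)y^s$ and hold the plant close to it with a standard saturated feedback (compare [16]). With $E=X-X^s$, let
$$u=-U\operatorname{sat}\big(\delta^{-1}e^t\operatorname{Sign}(l)\,B_m^\top PE\big).\tag{4.1}$$

**Lemma 6.** *Given $U,\varepsilon>0$, there is $\delta>0$, depending only on these numbers and the known data, with the following property. If $E(0)=0$ and $|d_\theta(\partial)y^s-w|\le U-\varepsilon$ on $[0,T)$, then $(1+M_K)\|E\|_2\le\varepsilon$ on $[0,T)$. If $T=\infty$, then $E\to0$.*

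*Proof.* By (3.1),
$$\dot E=A_mE+B_ml^{-1}\big(u+w-K^\top E-d_\theta(\partial)y^s\big).$$
While $(1+M_K)\|E\|_2\le\varepsilon$, the function $V=E^\top PE$ satisfies $\dot V\le-\|E\|_2^2+2U\delta e^{-t}/m_l$. Thus $V\le2U\delta/m_l$. For small $\delta$, the threshold $\varepsilon$ is never reached. The differential inequality also gives $V\to0$. ∎

We now describe the controller. Fix $Q\ge1$, take $\Lambda$ from Lemma 5, and put
$$R=8Q^{2n+1},\qquad\kappa=R^{-c_1n},\qquad U=1+c_2^n/Q,\qquad\varepsilon=R^{-c_3n}/\Lambda.\tag{4.2}$$
The absolute constants $c_1,c_2,c_3$ will be chosen in this order, with $14\varepsilon\le\kappa\le1/Q$. Suppose for now that $M_w\le\varepsilon m_u$. Choose the units of $X$ and $u$ so that $m_x=m_u=Q/(Q+1)$. Then $|w|\le\varepsilon$.

*Initial test.* Apply $u=1$ for a short time $\tau$, and then $u=-1$ for the same time. Let $\rho_+$ and $\rho_-$ be the means of $\rho$ over these two intervals, computed from $B_m\rho=\dot X-A_mX$. Restart the clock and call the current state $X_0$. Let $\mathcal F_0$ consist of the $\theta\in\Theta$ that satisfy Definition 1(a) from this state with unit bounds, and also
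$$|K^\top X_0+l\rho_\pm\mp1|\le2\varepsilon.\tag{4.3}$$
All members of $\mathcal F_0$ have $\operatorname{Sign}(l)=\operatorname{Sign}(\rho_+-\rho_-)$. From now on, apply (4.1) with this sign.

*Learning stages.* Let $T_k=R^kT_0$ and $S_k=T_{k+1}/4$. Write the measured motion as $X=v(\partial)y^a$. For $k\ge1$, put
$$\mathcal F_k=\{\theta\in\mathcal F_0:\|d_\theta(\partial)y^a-u\|_{[0,T_k]}\le\varepsilon\}.$$
Select $\theta_k\in\mathcal F_k$ by any fixed rule, and set $y_k=y_{\theta_k}$ and $y_{-1}=y_0$. If some $\mathcal F_k$ is empty, switch the input off. Note that every $y_k$ starts at $X_0$ at time zero. Let $y^s=y_0$ on $[0,T_0]$, and
$$y^s=y_k+\tilde h_k+\pi_k\quad\text{on }[T_k,T_{k+1}],\qquad0\le k<k_f.\tag{4.4}$$
Here $\tilde h_k$ is given by the construction of Lemma 4 for $\theta_k$, $T=T_k$ and $h=y_{k-1}-y_k$. The probe $\pi_k$ is given by Lemma 5 for $\theta_k$ and $S=S_k$.

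*Final stage.* Write $X_m=v(\partial)y_m$. For $t\ge T_{k_f}$, let
$$y^s=\chi_{T_{k_f}}y_{k_f-1}+(1-\chi_{T_{k_f}})\,y_m.\tag{4.5}$$

The pieces of $y^s$ join with $n-1$ continuous derivatives, and the construction is causal.

**Lemma 7.** *Let $M_w\le\varepsilon m_u$. For suitable $\tau,T_0,k_f,\delta$ depending only on the known data, this controller solves Problem 1 with $M_x=\gamma m_x$ and $M_u=\gamma m_u$, where $\gamma=(1+1/Q)U$.*

*Proof.* In the chosen units, both limits equal $U$. Let $\theta_*$ be the true parameter, and suppose that its plant is feasible.

*Step 1: the true parameter is never discarded.* During the initial test the state moves by $O(\tau)$, uniformly over $\Theta$. Let $\xi$ be its total displacement. Add $e^{A_mt}\xi$ to the motion in Definition 1(a), and add $K_*^\top e^{A_mt}\xi$ to its input. For small $\tau$, the result is a motion from the new $X_0$ with unit bounds. For small $\tau$ we also have $\|X\|_2<1$ during the test, and averaging (3.1) gives (4.3). Hence $\theta_*$ belongs to every $\mathcal F_k$.

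We prove by induction that
$$\nu_{\theta'}(d_\theta-d_{\theta'},T_{k+1})\le\kappa\qquad\forall\,\theta,\theta'\in\mathcal F_k.\tag{$H_k$}$$

*Step 2: $H_0$ holds.* Put $\bar\rho=(\rho_++\rho_-)/2$ and $\tilde\rho=(\rho_+-\rho_-)/2$. By (4.3), every member of $\mathcal F_0$ satisfies
$$|K^\top X_0+l\bar\rho|\le2\varepsilon,\qquad|l\tilde\rho-1|\le2\varepsilon.\tag{4.6}$$
Let $y\in\mathcal Y_{\theta'}$ start at $cX_0$, where $c\in\{0,1\}$. The speed of its state is bounded uniformly over $\Theta$. So for small $T_0$ we have $M_K\|v(\partial)y-cX_0\|_2\le\varepsilon$ on $[0,T_1]$.

Write $d_m(\partial)y=c\bar\rho+x(t)\tilde\rho$. On $[0,T_1]$, every $\theta\in\mathcal F_0$ then satisfies
$$|d_\theta(\partial)y-x|\le3\varepsilon+2\varepsilon|x|.$$
Taking $\theta=\theta'$ gives $|x|\le2$. Therefore $|(d_\theta-d_{\theta'})(\partial)y|\le14\varepsilon\le\kappa$.

*Step 3: $H_k$ controls the future.* By Lemma 3, the bound in $H_k$ grows by at most $(2t/T_{k+1})^{Cn}$ for $t\ge T_{k+1}$. Use $x^C\le C^Ce^x$ with $x=t/T_{k+2}$, and take $c_1$ large. Then $H_k$ implies
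$$|y|_\theta(t)\le1+Q^{-1}e^{nt/T_{k+2}}\qquad\forall\,t\ge0,\quad\theta,\theta'\in\mathcal F_k,\quad y\in\mathcal Y_{\theta'}.\tag{4.7}$$

*Step 4: stage $k$ is safe.* Assume $H_0,\dots,H_k$. By (4.7) at index $k-1$, Lemma 4 applies to $y_{k-1}-y_k$. For $k=0$ this difference is zero.

Let $q\in\mathcal Q_{\theta_k}$. On $[T_k,T_{k+1}]$, the signal $q(\partial)y^s$ is within $C^n/Q$ of a convex combination of $q(\partial)y_k$ and $q(\partial)y_{k-1}$. Hence $|y^s|_{\theta_k}\le1+C^n/Q$ there.

Each of the three terms of (4.4) is a member of $\mathcal Y_{\theta_k}$ multiplied by at most $C^n$. By $H_k$, replacing $\theta_k$ with $\theta_*$ therefore costs at most $C^n\kappa\le C^n/Q$. On $[0,T_0]$, $H_0$ gives $|y^s|_{\theta_*}\le1+\kappa$. For a large absolute $c_2$, we obtain
$$|y^s|_{\theta_*}\le U-2\varepsilon\quad\text{on }[0,T_{k+1}].\tag{4.8}$$
So Lemma 6 applies on this interval.

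*Step 5: stage $k$ establishes $H_{k+1}$.* Let $\theta,\theta'\in\mathcal F_{k+1}$ and $p=d_\theta-d_{\theta'}$. By the definition of $\mathcal F_{k+1}$, we have $|p(\partial)y^a|\le2\varepsilon$ on $[0,T_{k+1}]$. Put $\beta=(l-l')/l_*$. By (4.6), $|\beta|\le6\varepsilon$. Also
$$p=\beta d_{\theta_*}+(K-K'-\beta K_*)^\top v.$$
By (4.8) and Lemma 6, $|p(\partial)(y^a-y^s)|\le12U\varepsilon+3\varepsilon$. Since $y^s=y_k+\pi_k$ on $[S_k,3S_k]$,
$$\|p(\partial)(y_k+\pi_k)\|_{[S_k,3S_k]}\le17U\varepsilon.$$

Now let $y\in\mathcal Y_{\theta'}$ start at $cX_0$, and put $h=y-cy_k$. By (4.7), $|h|_{\theta_k}\le3e^{nt/T_{k+2}}$. Lemma 2 gives $N_{\theta_k}(\chi_{T_{k+2}}h)\le C^n$. Apply Lemma 5 to $y_k$ and to a normalized multiple of $\chi_{T_{k+2}}h$. For large $c_3$, this yields
$$\|p(\partial)y\|_{[S_k,T_{k+2}]}\le\Lambda(8R)^{Cn}U\varepsilon\le\kappa.$$
On $[0,S_k]$ the bound $\kappa$ already holds by $H_k$. This proves $H_{k+1}$ with the same constant, so losses do not accumulate from stage to stage.

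*Step 6: the final stage is safe.* Take $k_f\ge1$ with $T_{k_f}\ge t_m$. In (4.5), Definition 1(b) gives $|y_m|_{\theta_*}\le1$. By (4.7), $|y_{k_f-1}|_{\theta_*}\le1+e^n/Q$ up to time $2T_{k_f}$.

The remaining terms of Leibniz' formula contain a derivative of $\chi_{T_{k_f}}$ and derivatives of $y_{k_f-1}-y_m$ of order less than $n$. Both states lie in the unit ball, so these terms are $O(1/T_{k_f})$ uniformly over $\Theta$. Choose $k_f$ so that they total at most $1/Q$. With $c_2$ large enough in Step 4, (4.8) then holds for all time.

Lemma 6 now gives $\|X\|_2<U$ and $X-X^s\to0$. Finally, $|u|\le U$ by construction, and $X^s=X_m$ after time $2T_{k_f}$. ∎

Our main result follows.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $M_w\ge0$ be arbitrary. There is an absolute constant $C$ such that Problem 1 is solvable in each of the following cases.*

1. *$M_x\ge C^nm_x$ and $M_u\ge C^n(m_u+M_w)$.*
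2. *For some $\eta\in(0,1]$,*
$$M_x\ge(1+\eta)m_x\quad\text{and}\quad M_u\ge(1+\eta)m_u+(2^n/\eta)^{Cn^2}M_w.$$

*(Proof of statement 1:)* A feasible plant remains feasible when $m_u$ is replaced by $m_u+M_w/\varepsilon$. Lemma 7 therefore solves Problem 1 with the limits $\gamma m_x$ and $\gamma(m_u+M_w/\varepsilon)$. For $Q=1$ we have $R=8$ and $\Lambda=1$, so both $\gamma$ and $1/\varepsilon$ are at most $C^n$. ∎

*(Proof of statement 2:)* Use the same limits with $Q=(2c_2^n+1)/\eta$. Then $\gamma\le1+\eta$. By (4.2), $\gamma/\varepsilon\le(2Q)^{Cn^2}\le(2^n/\eta)^{Cn^2}$. ∎

**Remark 2.** The numbers $M_K,m_l,M_l$ affect the candidate models and the design constants $\tau,T_0,k_f,\delta$. They do not affect the conditions of Theorem 1. To certify a whole family of plants, it suffices to check Definition 1 for each member separately. No common Lyapunov function or common invariant set is needed.

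**Remark 3.** The function $y^\circ$ is the motion under the linear quadratic regulator for the cost $\int(\|X\|_2^2/m_x^2+u^2/m_u^2)$; see [17]. By Lemma 3, Definition 1(a) implies that this motion obeys the bounds $C^nm_x$ and $C^nm_u$. At the accuracy of statement 1, condition (a) can therefore be checked on the trajectory given by one Riccati equation.

### 4.1 Effect of the plant order

A controller that knows a feasible plant needs only slightly more than $m_x$ and $m_u+M_w$. It can follow the motion in Definition 1(a), using Lemma 6 and (4.5). We now show what every controller must pay when the plant is unknown.

Given $n$ and $m_u,M_w>0$, call $M_u$ *sufficient* if, for every choice of the remaining data, some controller with $|u|\le M_u$ keeps $X$ bounded for all feasible plants and all disturbances. This asks for less than Problem 1.

For a polynomial $a$ with simple roots in the open right half-plane, write $r\sim r'$ if $\hat r=\hat r'$ at all roots of $a$.

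**Lemma 8.** *Let $a$ be such a polynomial and let $q$ be Hurwitz. Assume that both are real and monic, with $\deg a\le\deg q$ and $\deg(aq)=n$. Suppose that*
$$|r_\pm|\le m_u,\qquad q(\partial)g=0,\qquad r_+-r_-\sim2g,\qquad\|g\|_{[0,T]}<M_w.$$
*If $M_u$ is sufficient, there are signals $u_\pm$ and $w$ with*
$$|u_\pm|\le M_u,\qquad u_+=u_-\text{ on }[0,T],\qquad u_\pm\pm w\sim r_\pm.$$
*Here $w$ vanishes after $T$ and can be taken arbitrarily close to $g$, uniformly on $[0,T]$.*

*Proof.* Take a Hurwitz companion matrix $A_m$, with $B=B_m=[0,\dots,0,1]^\top$, $\lambda=1$, $X_m=0$ and $f=0$. Every monic polynomial of degree $n$ is then of the form $d_\theta$. Consider the plants $d_\pm=a(q\pm\zeta)$, with $\zeta>0$ so small that $q\pm\zeta$ are Hurwitz. Let $\Theta$ contain these two plants and the plant $aq$.

For bounded $r$, the equation $a(\partial)\xi=r$ has exactly one bounded solution on $[0,\infty)$. Its initial data satisfy
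$$\Big(\frac a{s-z}\Big)(\partial)\,\xi(0)=-\hat r(z)$$
at each root $z$ of $a$. So two inputs give the same initial data exactly when they are equivalent under $\sim$.

Let $\xi_\pm$ be the bounded solutions for $r_\pm$. Since $a$ and $q$ are coprime, there is $Y$ with $q(\partial)Y=0$ and $a(\partial)Y=g$. It is bounded, so $\xi_+-\xi_-$ and $2Y$ have the same initial data. Let $h$ solve $q(\partial)h=(\xi_++\xi_-)/2$ with zero initial data. Choose $X_0$ to be the initial state of $h+Y/\zeta$.

For every motion $y$ from $X_0$, the function $(q\pm\zeta)(\partial)y$ has the initial data of $\xi_\pm$; this uses $\deg a\le\deg q$. Hence the state of the plant $d_\pm$ is bounded exactly when its total input is equivalent to $r_\pm$. In particular, both plants are feasible for some $m_x$.

Take a controller for these data. Run it on the plant $aq$ without disturbance up to time $T$. The resulting motion $y$ differs from $Y/\zeta$ by a function whose first $n$ derivatives, and its values, are bounded independently of $\zeta$. Thus
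$$w:=\zeta a(\partial)y=g+O(\zeta).$$
The same motion and input solve the closed loop for $d_\pm$ with the disturbance $\pm w$, which is admissible for small $\zeta$. Continue both runs with zero disturbance after $T$. Both states stay bounded, so the two inputs $u_\pm$ have the stated properties. ∎

**Theorem 2.**

1. *Let $n\ge3$, $k=n-2$ and $T=(k!\,M_w/m_u)^{1/k}$. Every sufficient $M_u$ satisfies*
$$M_u\ge m_u\sum_{j=0}^k\frac{T^j}{j!}.\tag{4.9}$$
*In particular, $M_u\ge\frac12(4/3)^{n-2}(m_u+M_w)$ when $M_w=m_u$.*
2. *Let $n\ge19$ and $m=\lfloor(n-1)/9\rfloor$. There are $c_n,\eta_n>0$ with the following property. If $0<\eta<\eta_n$ and $(1+\eta)m_u+\Gamma M_w$ is sufficient for all $m_u,M_w$, then $\Gamma\ge c_n\eta^{3-2m^2}$.*

*(Proof of statement 1:)* In Lemma 8, take
$$a=s-1,\quad q=(s+\beta)^{k+1},\quad r_\pm=\pm m_u,\quad g=m_u(1+\beta)^{k+1}\frac{t^ke^{-\beta t}}{k!}.$$
Then $\hat g(1)=m_u$. For $T'<T$ and small $\beta>0$, we have $\|g\|_{[0,T']}<M_w$. Subtracting the two equivalences in Lemma 8 gives
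$$m_u\le M_ue^{-T'}+\int_0^{T'}e^{-t}w\,\mathrm dt.$$
Let $w\to g$, then $\beta\to0$ and $T'\to T$. We obtain
$$M_u\ge m_ue^T\int_T^\infty e^{-t}\frac{t^k}{k!}\,\mathrm dt,$$
which is (4.9). If $M_w=m_u$, then $T\ge k/e$, and the sum is at least $(1+T/k)^k\ge(4/3)^k$. ∎

*(Proof of statement 2:)* We use a chain of unstable modes on widely separated time scales. The correct early input depends on the slowest mode, whose initial value is hidden by a very small disturbance.

Put $\beta=1/(200m)$ and $Q=\beta^2/\eta$. Throughout, $Q$ is large in terms of $m$, and the frequency $\omega$ is large in terms of $m$ and $Q$. For $0\le j\le m$, let $\alpha_j=Q^{-j}$ and $\psi_j(t)=\alpha_je^{-\alpha_jt}$. Put
$$\phi=\sum_{j=0}^m(-1)^j\psi_j,\qquad\tilde\phi=\phi-\psi_0.$$
Let $a$ have the $3m+1$ roots $\alpha_j$ for $0\le j\le m$ and $\alpha_j\pm i\omega$ for $1\le j\le m$. Let
$$q=\big((s+\alpha_m)^2+\omega^2\big)^{3m}(s+1)^{n-9m-1}.$$

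*The two inputs.* For $0\le i<m$, let $I_i=Q^i[\ln Q,\ln Q+\beta]$. Substitute $t=Q^i(\ln Q+x)$ and let $Q\to\infty$. The density of $Q\psi_j\,\mathrm dt$ in the variable $x$ tends uniformly to $e^{-x}$ if $j=i$, to $1$ if $j=i+1$, and to $0$ otherwise. It follows that
$$\sum_i\int_{I_i}|\phi|\le m\beta^2/Q=m\eta.\tag{4.10}$$

Let $Z$ equal a constant $Z_i$ on each $I_i$ and vanish elsewhere. Determine the constants by $Z_0=1/2$ and $\int\psi_jZ=0$ for $1\le j<m$. These equations tend to the nonsingular system $(1-e^{-\beta})Z_j+\beta Z_{j-1}=0$. So for large $Q$ they have a solution with $|Z|\le1$. Since $Q\int\psi_0Z\to(1-e^{-\beta})/2$, (4.10) gives
$$\Big|\int\tilde\phi Z\Big|\ge\frac\beta{3Q}.\tag{4.11}$$

As $\omega\to\infty$, the Laplace transform of $Z\cos\omega t$ tends to zero at every root of $a$ other than $z=\alpha_m+i\omega$ and $\bar z$. The real modes associated with the roots are $e^{-\alpha_jt}$, $e^{-\alpha_jt}\cos\omega t$ and $e^{-\alpha_jt}\sin\omega t$. Their Gram matrix has a nonsingular limit. We can therefore add a combination of them, of supremum norm $o(1)$, that makes these transform values exactly zero. Call the corrected signal $r_1$.

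Let $r_0$ vanish on the intervals $I_i$ and equal $\operatorname{Sign}\phi$ elsewhere. Then $r_\pm=r_0\pm r_1$ satisfy $|r_\pm|\le m_u:=1+\eta$.

*The disturbance.* Define $g$ by
$$\hat g(s)=\frac{\ell(s)\,a(s)}{(s-z)(s-\bar z)\big((s+\alpha_m)^2+\omega^2\big)^{3m}}.$$
Here $\ell$ is the real polynomial of degree at most one for which $\hat g(z)=\hat r_1(z)$. Then $r_+-r_-\sim2g$ and $|\hat g(z)|\le2/\alpha_m$.

Compare $\hat g(s)$ on the circle $|s+\alpha_m-i\omega|=1$ with $\hat g(z)$, factor by factor. Each of the $m-1$ zeros near $i\omega$ contributes a ratio of at most $3/\alpha_m$. The pole contributes $(2\alpha_m)^{3m}$. All other factors contribute $1+o(1)$. Hence $|\hat g|=O(\alpha_m^{2m})$ on this circle and its conjugate, with a constant depending only on $m$.

Inverting the transform along these circles gives $|g(t)|=O(e^tQ^{-2m^2})$. With $T=2\ln Q$ and a suitable constant $C_m$, we get
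$$\|g\|_{[0,T]}<M_w:=C_mQ^{2-2m^2}.$$
Since $m\ge2$, we have $M_w\le\eta$ for large $Q$.

*The contradiction.* Suppose that $1+4\eta$ is sufficient for these $m_u$ and $M_w$. Lemma 8 gives signals $\tilde u_\pm=u_\pm\pm w\sim r_\pm$ that are bounded by $1+5\eta$. Their difference $\Delta=\tilde u_+-\tilde u_-$ satisfies $|\Delta|\le2\eta$ on $[0,T]$.

We have $\int\phi\tilde u_\pm=\int\phi r_0$. By (4.10),
$$\int|\phi|\,\big(1+5\eta-\tilde u_\pm\operatorname{Sign}\phi\big)\le5(m+1)\eta+m\eta\le11m\eta.$$
Both integrands are nonnegative, so $\int|\phi\Delta|\le22m\eta$. Split the next integral at $T$, and use $\int|\tilde\phi|\le m$, $|\tilde\phi|\le|\phi|+\psi_0$ and $\int_T^\infty\psi_0=Q^{-2}$. This gives
$$\Big|\int\tilde\phi\,\Delta\cos\omega t\Big|\le2m\eta+22m\eta+4Q^{-2}\le25m\eta.$$

On the other hand, $\Delta\sim2r_1$. The same integral therefore equals $2\int\tilde\phi\,r_1\cos\omega t$, which tends to $\int\tilde\phi Z$ as $\omega\to\infty$. By (4.11), its modulus exceeds $\beta/(4Q)=50m\eta$ for large $\omega$. This is a contradiction.

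It follows that $(1+\eta)^2+\Gamma M_w>1+4\eta$. Hence $\Gamma\ge\eta/M_w=c_n\eta^{3-2m^2}$. ∎

**Remark 4.** Taking $T=2\eta$ in (4.9) gives $\Gamma\ge\frac12(n-2)!\,(2\eta)^{3-n}$ for all $n\ge3$. Combine this with statement 2 and Theorem 1. For $n\ge4$ and small $\eta$, the least admissible $\Gamma$ lies between $\eta^{-n^2/C}$ and $\eta^{-Cn^2}$.

## 5 Numerical example

Both examples are direct calculations, not simulations.

**Example 1.** The third-order plant of [1] has $K=[-6,\,2,\,-3]^\top$, $l=2$, $X_0=[0.3,\,-0.2,\,0.2]^\top$ and
$$A_m=\begin{bmatrix}-2&1.5&1.1\\-1.2&-1.7&-0.6\\-0.5&1&-1.9\end{bmatrix},\qquad B_m=\begin{bmatrix}0.5\\0\\1\end{bmatrix}.$$
Consider regulation to the origin. The matrix $A_m+A_m^\top$ is negative definite by diagonal dominance. So the input $u=K^\top X$ gives $\|X\|_2\le\sqrt{0.17}<0.42$ and $|u|\le7\sqrt{0.17}<2.9$.

Theorem 1 with $\eta=0.02$ certifies $M_x=2$ and $M_u=3$ for this plant, up to a positive disturbance level. That level is very small with our constants, but it is the same for every valid choice of $M_K,m_l,M_l$. The offline test of [1] covers all of $\Theta$ at once. With the data used there, it asks for $M_u\ge17.6$ when $M_K=10$, and for $M_u\ge1997.6$ when $M_K=1000$.

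**Example 2.** Let $n=12$ and $M_w=10^{-6}m_u$. In (4.9) we have $T=3.6288^{1/10}\approx1.138$, and the sum exceeds $3.1$. Any $M_u>1.000001\,m_u$ suffices for a known feasible plant. Uncertainty between two nearby plants can thus more than triple the required actuator, even when the disturbance is a millionth of the input.

## 6 Conclusions

For single-input plants with matched uncertainty and measured state, the price of adaptation under state and input constraints is bounded independently of the size of the uncertainty. The worst-case actuator factor is exponential in the plant order. The reserve needed to come within a fraction $\eta$ of the known-plant limits is a power of $1/\eta$ whose exponent is quadratic in the order.

We have not determined the base of the exponential or the coefficient of $n^2$. The constants in the upper bounds are large, and each stage of the controller requires a search for a feasible model consistent with the data. Multi-input plants and noisy output measurements remain open.
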